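# Near-maximum likelihood for two-state latent tree models on arbitrary data

Claude

*Autonomous unpublished manuscript*

We study maximum likelihood estimation on a given latent tree whose latent variables have two states. The degrees, the observed alphabets and the transition matrices are unrestricted, and the data need not come from the model. Let $L^*$ be the smallest negative log-likelihood and $L_0$ that of the independence model. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that attains $L^*+\varepsilon L_0$ on every data set.

If the observed variables are bounded away from being constant, it attains $(1+\varepsilon)L^*$, and this guarantee has an analogue for any fixed number of latent states. If all the variables are rare, as keywords are, the excess is $O(\log\log(1/p))$ for each occurrence of a word of frequency $p$. The main new step is to show that the likelihood of rare variables is governed, to this accuracy, by a recursion of minimum cut problems. A finite sample bound for arbitrary distributions follows.

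**AMS 2000 subject classifications:** Primary 62H12; secondary 68W25.

**Keywords and phrases:** Approximation scheme, Latent variables, Maximum likelihood, Minimum cut, Model misspecification.

## 1. INTRODUCTION

Latent tree models [17] explain the co-occurrence of words by a hierarchy of unobserved topics. They are usually fitted by the EM algorithm, which may stop at a poor local optimum. To avoid this, Wang, Guo, Hao and Zhang [16] developed a matrix decomposition method for trees with two-state latent variables and arbitrary observed alphabets. Their guarantee holds when the data are generated by the model, and they point out that real text need not be. This leaves a basic question about their model. Can one efficiently come close to the global maximum of the likelihood, whatever the data are?

Earlier guarantees for parameter estimation are of three kinds. Moment methods [4, 7, 10, 16] require a correctly specified model. So do analyses of local optimization such as [6], which also need a starting point near the truth; on general data even the maximizer need not be unique [14].

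Results of the third kind hold for arbitrary data. When the tree is unknown, maximum likelihood is NP-hard to approximate within some constant [5, 13], and Steiner tree methods approximate the related ancestral likelihood [1]. For a given tree, the closest work to ours is that of Foroughmand-Araabi and Goliaei [9]. They give an approximation scheme for the Cavender–Farris–Neyman model, together with limits on fully polynomial approximation. That model has binary variables, symmetric matrices and uniform marginals, so it cannot describe a rare word or a rare topic.

We treat the unrestricted model of [16], which includes the two-class latent class model and the two-state general Markov model. Let $p_i$ be the frequency with which variable $i$ differs from its most frequent value. For fixed $\varepsilon$ and $\delta$, we compute in polynomial time parameters whose negative log-likelihood per record satisfies

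$$
L(\hat\theta)\le(1+\varepsilon)L^*+O\Big(\sum_{i:\,p_i<\delta}p_i\log\frac{\log(1/p_i)}{\varepsilon\delta}\Big).\tag{1.1}
$$

A suitable choice of $\delta$ gives $L(\hat\theta)\le L^*+\varepsilon L_0$ on all data. Thus the proportion $1-L/L_0$ of entropy explained by the model can be maximized to any fixed accuracy. The scale $L_0$ matters for text. It is roughly the document length times a logarithm, so an error of $\varepsilon$ per vocabulary word would be vacuous. To our knowledge, no guarantee of this type was known for the unrestricted model.

The proof has two parts. For common variables, we show that each latent variable can be labeled from a bounded number of observed ones. This combines the level-shifting idea of [3, 15] with a sampling argument in the spirit of [2].

Rare variables need a different idea. If each word of a topic occurs in a fraction $\rho$ of its documents, then any $k$ words cover at most a fraction $k\rho$ of the topic. We instead compare every model with an explicit family in which a topic, once lost, is not regained, as in Dollo models of evolution [8]. Within a suitable recursive decomposition of the tree, the parameters of this family can be fixed in advance. What remains is to choose where to cut the tree, and this choice is a minimum cut problem.

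Section 2 introduces the notation. Sections 3 and 4 treat common and rare variables, respectively. Section 5 gives the algorithm and the main theorem, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. PRELIMINARIES

Let $T$ be a tree with $n$ observed leaves. Its internal nodes are latent and have $r$ states, where $r=2$ in Sections 4 and 5. A parameter $\theta$ consists of a root distribution and an arbitrary stochastic matrix on each edge, and $Q_\theta$ is the resulting law. The parent of $v$ is $pa(v)$.

The data are $N$ arbitrary records. Let $S$ be a uniformly random record, let $X_i=X_i(S)$ be its value at leaf $i$, and let $P_i$ be the law of $X_i$. We write $H$ for entropy, $h$ for binary entropy and $I$ for mutual information, with natural logarithms. Define

$$
L(\theta)=-E\log Q_\theta(X),\qquad L^*=\min_\theta L(\theta),\qquad L_0=\sum_iH(X_i).
$$

We call $L(\theta)$ the *loss* and $L_0-L(\theta)$ the *gain*. Denote a most frequent value of $X_i$ by $0$ and put $p_i=\Pr(X_i\ne0)$. Constant variables are discarded, so that

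$$
p_i\ge 1/N,\qquad L^*\ge H(X_i)\ge\max\{p_i,\ p_i\log(1/p_i)\}.\tag{2.1}
$$

A *region* is a connected set of latent nodes. A model on a region describes some of the adjacent leaves, and its loss and gain refer to those leaves. Models on disjoint regions combine into a model on $T$ whose gain is the sum of their gains. To combine them, make the regions independent and give each unused leaf the law $P_i$.

A *labeling* of a rooted region is a family $Y=(Y_v)$ of $r$-state variables jointly distributed with $S$. Its cost and gain are

$$
\operatorname{cost}(Y)=\sum_iH(X_i\mid Y_{pa(i)})+\sum_vI(Y_v;S\mid Y_{pa(v)}),\qquad
\gamma(Y)=\sum_iH(X_i)-\operatorname{cost}(Y),
$$

where the root has a constant parent. The identity

$$
I(Y_v;S)-I(Y_v;S\mid Y_u)=I(Y_u;Y_v)-I(Y_u;Y_v\mid S)\tag{2.2}
$$

shows that the cost does not depend on the root. It also shows that *deleting an edge $uv$ raises the total cost by at most $I(Y_u;Y_v)$*.

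The cost involves only the laws of $(S,Y_u,Y_v)$ on edges. We may therefore always take $Y$ to be Markov on the tree given $S$. The following lemma is the variational form of the likelihood [11].

**Lemma 2.1.** *Let $Q$ be the model whose root distribution and matrices are the corresponding marginal and conditional laws of $(X,Y)$.*

*(a) The loss of $Q$ is at most $\operatorname{cost}(Y)$. Conversely, the labeling drawn from the posterior of any model has cost at most the loss of that model.*

*(b) Let $B$ consist of some child subtrees of a node $u$, with leaves $X_B$. The terms of $\operatorname{cost}(Y)$ belonging to $B$ sum to at least $-E\log Q(X_B\mid Y_u)$. Conversely, if the latent states of $B$ are drawn from the posterior of any conditional model given $(Y_u,X_B)$, their sum is at most the conditional loss of that model.*

*Proof.* Let $q$ be the law of $Y$ given $S$. For any $\theta$,

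$$
E\log\frac{q(Y\mid S)}{Q_\theta(X,Y)}=L(\theta)+E\,\mathrm{KL}\big(q(\cdot\mid S)\,\|\,Q_\theta(\cdot\mid X)\big).
$$

Both $q$ and $Q_\theta$ factor along the tree. Hence the left side is at least $\operatorname{cost}(Y)$, with equality for $Q_\theta=Q$. The last term vanishes when $q$ is the posterior. This proves (a), and the same calculation given $Y_u$ proves (b). □

The *soft label* of $Y_v$ is the map $y_v$ sending a record $s$ to the law of $Y_v$ given $S=s$. Define the directed distance

$$
d(y,y')=\min I(Y';S\mid Y),
$$

where the minimum is over all couplings with soft labels $y$ and $y'$. If $z$ is a function of $S$, then $d(y,z)=H(z\mid Y)$. The least cost of a labeling with given soft labels is the sum of $d$ over the edges, including an edge into the root from a constant label $\mathbf 0$.

Clearly $d(y,y)=0$. The triangle inequality also holds. Indeed, if $Y$ and $Y''$ are independent given $(S,Y')$, then

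$$
I(Y'';S\mid Y)\le I(Y';S\mid Y)+I(Y'';S\mid Y,Y')\le I(Y';S\mid Y)+I(Y'';S\mid Y').
$$

All real quantities in our algorithms are computed to inverse polynomial accuracy, with total error at most $\varepsilon/N\le\varepsilon L^*$. We omit these errors from the formulas.

## 3. ESTIMATING THE PARAMETERS FOR COMMON VARIABLES

### 3.1 Labels that depend on few leaves

Fix $r\ge2$, $A$ and $\delta>0$. In this section we make one assumption on the observed frequencies.

**(A)** Each leaf $X_i$ has at most $A$ values. Moreover, some function $z_i$ of $X_i$ takes $r$ values, each with probability at least $\delta$.

We call $z_i$ an *anchor*. A soft label is *$k$-local* if it is a function of the values of at most $k$ leaves.

**Theorem 3.1.** *For each $\varepsilon>0$ there is $k=k(\varepsilon,\delta,A,r)$ such that, for every tree and all data satisfying (A), some labeling with $k$-local soft labels has cost at most $(1+\varepsilon)L^*$.*

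The proof is in Appendix A. The constant $k$ does not depend on the degrees of the tree.

### 3.2 An approximation scheme

Let $\mathcal L$ be the list of $k$-local labels whose probabilities are multiples of $1/R$, where $R$ is polynomial in the input size. This list has polynomial length. Each edge cost is a difference of conditional entropies of variables with boundedly many values. Rounding labels and couplings to the grid therefore changes it by at most a constant times $(\log R)/R$.

For $y,y'\in\mathcal L$, an optimal coupling can be taken to depend only on the at most $2k$ leaves involved. Indeed, averaging it over records that agree on these leaves preserves the law of $(Y,Y')$ and does not decrease $H(Y'\mid Y,S)$. So $d(y,y')$ is found by a grid search in constant dimension.

Now compute, from the leaves upward,

$$
F(v,y)=\sum_{\text{leaves } i\text{ of }v}d(y,X_i)+\sum_{\text{latent children } j}\ \min_{y'\in\mathcal L}\{d(y,y')+F(j,y')\},
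$$

and minimize $d(\mathbf 0,y)+F(\text{root},y)$. Lemma 2.1 converts the resulting labeling into parameters. With Theorem 3.1, this proves the following.

**Theorem 3.2.** *For fixed $\varepsilon,\delta,A,r$, and for every tree and all data satisfying (A), parameters with $L(\hat\theta)\le(1+\varepsilon)L^*$ can be computed in deterministic polynomial time.*

For example, this applies to the four-state general Markov model on DNA sequences whose base frequencies are bounded below.

## 4. ESTIMATING THE PARAMETERS FOR RARE VARIABLES

From now on $r=2$ and $\delta\le1/8$, and constants in $O(\cdot)$ are absolute. A leaf is *rare* if $p_i<\delta$ and *common* otherwise. Only rare leaves are used in this section.

### 4.1 A combinatorial score

For $w>0$ define

$$
\lambda(w)=2+\max\{0,\log(1/w)\},\qquad M(w)=\tfrac18\min\{w,1\}\lambda(w)^2,\qquad \omega(w)=\frac{w}{\lambda(w)^2},
$$

and put $\omega(0)=0$. The function $M$ is nondecreasing, and

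$$
M\le\tfrac12,\qquad M(p)\ge2p\ \ (p\le\tfrac18),\qquad\int_0^1\frac{dw}{M(w)}=4.\tag{4.1}
$$

The *weight* $W(K)$ of a region $K$ is the sum of $p_i$ over its adjacent rare leaves. Let $K$ have root $o$ and weight $W=W(K)>0$. For a latent node or rare leaf $v\ne o$, let $W_v$ be the sum of $p_i$ over the rare leaves of $K$ at or below $v$. We assume that every $W_v\le1$, and write

$$
M_v=M(W_v),\qquad\ell_v=\log(1/M_v).
$$

A *piece* is a region $C\subseteq K$ that contains $o$ and has $W_v>0$ at all its other nodes. Given a piece and a record, a rare leaf adjacent to $C$ is *active* if its value is not $0$. A node of $C$ is active if it has an active child. Let $k_v$ be the number of active children of $v$.

Let $\mathcal M$ be the set of powers of two in $[1/(8N\lambda(1/N)^3),\,M(W)]$. For $\mu\in\mathcal M$ and a child $j$ of $o$, put

$$
\ell_j^\mu=\log\frac1{\max\{\mu,M_j\}},\qquad\beta_\mu=\log\frac{\lambda(W)^4}{\mu}+\frac{2W}{\mu}.
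$$

The score of the piece is

$$
\Phi_\mu(C)=E\Big[\sum_{v\in C\setminus\{o\}}(k_v-1)_+\,\ell_v+\Big(\sum_{\substack{j\text{ an active}\\ \text{child of }o}}\ell_j^\mu-\beta_\mu\Big)_+\Big]-10W(C)-\omega(W).\tag{4.2}
$$

The first sum rewards a record each time the paths from two of its words meet. The second term lets the record join a topic at $o$ for the price $\beta_\mu$. The rewards and the price depend on $K$ but not on $C$.

The next two theorems show that the score is attainable and nearly optimal. They are proved in Appendix B.

**Theorem 4.1.** *For every piece $C$ and every $\mu\in\mathcal M$, an explicit model on $C$ has gain at least $\Phi_\mu(C)$.*

**Theorem 4.2.** *Let $Y$ be a labeling of a piece $C$ such that $I(Y_{pa(v)};Y_v)>\omega(W_v)$ for all $v\in C\setminus\{o\}$. Then*

$$
\gamma(Y)\le\max_{\mu\in\mathcal M}\Phi_\mu(C)+O\Big(\sum_{i\text{ rare leaf of }C}p_i\log\lambda(p_i)+\omega(W)\Big).
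$$

### 4.2 Maximizing the score by a minimum cut

Let $\partial C$ be the set of nodes of $K\setminus C$ whose parents lie in $C$.

**Theorem 4.3.** *Given $\mu$ and real numbers $g_v$, a piece maximizing $\Phi_\mu(C)+\sum_{v\in\partial C}g_v$ can be found by one minimum cut computation on $O(N|K|)$ vertices.*

*Proof.* Let $x_v\in\{0,1\}$ indicate that $v\in C$. We impose $x_o=1$, $x_v\le x_{pa(v)}$, and $x_v=0$ when $W_v=0$. Both $W(C)$ and $\sum_{v\in\partial C}g_v=\sum_{v\ne o}g_v(x_{pa(v)}-x_v)$ are linear in $x$.

Let $n_{sv}$ be the number of rare leaves of $v$ that are nonzero in record $s$. For latent $v\ne o$ with $W_v>0$, introduce $a_{sv}\in\{0,1\}$. Require $x_v\le a_{sv}$ when $n_{sv}>0$, and $a_{sv}\le a_{s,pa(v)}$ when $pa(v)\ne o$. The least feasible $a$ is the indicator of activity. For this $a$, and with $\ell_o=0$, the bracket in (4.2) equals

$$
\sum_{v\ne o}n_{sv}\ell_vx_v-\sum_{v\ne o}(\ell_v-\ell_{pa(v)})a_{sv}+\max_{z_s\in\{0,1\}}z_s\Big(\sum_j\ell_j^\mu a_{sj}+e_s-\beta_\mu\Big).
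$$

Here $j$ ranges over latent children of $o$, and $e_s$ is the fixed contribution of the leaves of $o$.

Since $\ell_v\ge\ell_{pa(v)}$ and $\ell_j^\mu\le\ell_j$, this expression is nonincreasing in each $a_{sv}$. We may therefore maximize over all feasible $a$. Since $\ell_j^\mu\ge0$, we may also replace $z_sa_{sj}$ by a binary variable bounded above by both factors.

The objective is now linear, and each constraint says that one binary variable is at most another. This is a maximum closure problem, which is solved by one minimum cut [12]. □

## 5. ESTIMATING THE PARAMETERS FOR ARBITRARY DATA

### 5.1 The algorithm

Fix $\varepsilon\in(0,1/2]$. Put $m_0=(\varepsilon\delta/2)^2$, so that $h(m_0)\le\varepsilon\delta$, and put $\tau=m_0e^{-1/\varepsilon}$.

For each common leaf, merge the values of frequency less than $\tau$ into bins of mass less than $2\tau$, all but one of mass at least $\tau$. The *coarsened* leaf $\tilde X_i$ has at most $1/\tau+1$ values, each of probability at most $1-\delta$. Hence it satisfies (A) with $r=2$. Let $\mathcal L$ be the list of Section 3.2 for the coarsened leaves.

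Root the latent nodes anywhere. Moving upward, delete the edge above a node whenever the weight still attached at or below it is at least $1$. This deletes at most $\sum_{i\text{ rare}}p_i$ edges and leaves *initial regions*.

Within an initial region $K_0$, a region $K$ is *admissible* if $K=K_0$, or if $W(K)<1$ and at most three edges of $K_0$ leave $K$. We root it as follows.

- If $K=K_0$, the root is its top node.
- If $K\ne K_0$ and at most two edges leave $K$, the root is a weighted centroid. Every component left by removing it has weight at most $W(K)/2$.
- If three edges leave $K$, the root is the median of their endpoints in $K$. Every component left by removing it contains at most one of these endpoints, counted with multiplicity.

For a non-root node $v\in K$, let $K_v$ consist of $v$ and its latent descendants in $K$. Then $K_v$ is admissible and $W(K_v)=W_v<1$. There are only cubically many admissible regions. Along any chain of steps $K\to K_v$, *the weight halves at least once in every two steps after the first*.

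**Algorithm 1.** Approximate maximum likelihood on a latent tree

*Input:* A tree, $N$ records, $\varepsilon$ and $\delta$.
*Output:* Parameters $\hat\theta$.

1. Form the coarsened leaves, the list $\mathcal L$ and the initial regions.
2. For each admissible region $K$ in order of size, with root $o$, let $\operatorname{Val}(K)$ be the larger of the following two values.

   $1^0$. The value $\max_{y\in\mathcal L}\{D(o,y)-d(\mathbf 0,y)\}$, where
   $$
   \begin{aligned}
   D(v,y)={}&\sum_{\text{common leaves } i\text{ of }v}\big(H(\tilde X_i)-d(y,\tilde X_i)\big)\\
   &+\sum_{\text{children } j\in K}\max\Big\{\operatorname{Val}(K_j),\ \max_{y'\in\mathcal L}\big(D(j,y')-d(y,y')\big)\Big\}.
   \end{aligned}
   $$

   $2^0$. If $W(K)>0$, the value $\max_{\mu,C}\{\Phi_\mu(C)+\sum_{v\in\partial C}\operatorname{Val}(K_v)\}$, computed by Theorem 4.3.
3. Trace back the choices from the initial regions. Use Lemma 2.1 on the regions chosen in $1^0$ and Theorem 4.1 on those chosen in $2^0$. Return the combined model.

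The output has gain at least $\sum_{K_0}\operatorname{Val}(K_0)$.

### 5.2 The main theorem

**Theorem 5.1.** *For fixed $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/8]$, Algorithm 1 runs in deterministic polynomial time. For every tree and every data set,*

$$
L(\hat\theta)\le(1+O(\varepsilon))L^*+O\Big(\sum_{i:\,p_i<\delta}p_i\log\frac{\log(1/p_i)}{\varepsilon\delta}\Big).
$$

*If every $p_i<1/8$, one may take $\delta=1/8$ and $\mathcal L=\{\mathbf 0\}$. The running time is then a polynomial of absolute degree, and*

$$
L(\hat\theta)\le L^*+O\Big(\sum_ip_i\log\log(1/p_i)\Big).
$$

The proof is in Appendix C. Rescaling $\varepsilon$ gives (1.1).

**Corollary 5.1.** *For every fixed $\varepsilon>0$, parameters with $L(\hat\theta)\le L^*+\varepsilon L_0$ can be computed in deterministic polynomial time, for every tree and every data set.*

*Proof.* Assume $\varepsilon\le1/2$ and put $\delta_t=\exp(-\varepsilon^{-2-t})$. For some $0\le t\le\lceil1/\varepsilon\rceil$, the leaves with $p_i\in[\delta_{t+1},\delta_t)$ have total entropy at most $\varepsilon L_0$. Apply Theorem 5.1 with $\delta=\delta_t\le\varepsilon$.

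For a leaf in this interval, the logarithm in the error term is at most $3\log(1/p_i)$. For $p_i<\delta_{t+1}$, it is at most $3\varepsilon\log(1/p_i)$. By (2.1) and $L^*\le L_0$, the total error is $O(\varepsilon)L_0$. Now rescale $\varepsilon$. □

The corresponding finite sample bound involves no singular values or eigenvalue gaps.

**Corollary 5.2.** *Let the records be independent samples from an arbitrary distribution $P$ with alphabets of size at most $A\ge2$. Let $\varepsilon,\zeta,\eta\in(0,1)$, let $|T|$ be the number of nodes, and put $R=\lceil2A|T|/\zeta\rceil$. If*

$$
N\ge\frac{(n\log R)^2}{2\zeta^2}\Big(2A|T|\log R+\log\frac2\eta\Big),
$$

*then, with probability at least $1-\eta$, a rounded version $\tilde\theta$ of the estimate in Corollary 5.1 satisfies*

$$
\mathrm{KL}(P\|Q_{\tilde\theta})\le\min_\theta\mathrm{KL}(P\|Q_\theta)+\varepsilon\sum_iH_P(X_i)+6\zeta .
$$

*Proof.* Replace each entry $\pi$ of each probability vector by $(\lfloor(R-A)\pi\rfloor+1)/R$, and add the missing mass to the first entry. No entry shrinks by more than a factor $1-A/R$. So the loss of any record rises by at most $\zeta$.

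There are at most $R^{2A|T|}$ rounded models, with losses in $[0,n\log R]$. By Hoeffding's inequality, with probability at least $1-\eta$ all of them have empirical and population losses within $\zeta$.

On this event, comparison with rounded population optimizers shows that $L^*$ and $L_0$ exceed their population versions by at most $2\zeta$. The population loss of $\tilde\theta$ is at most $L(\hat\theta)+2\zeta$. Corollary 5.1 completes the proof. □

## 6. CONCLUSION

On any given tree with two-state latent variables, the likelihood of arbitrary data can be maximized in polynomial time to within any fixed fraction of the loss of the independence model. Without rare variables, the guarantee is a multiplicative approximation scheme. With only rare variables, minimum cuts suffice, and the error per word is doubly logarithmic.

We have not determined whether the additive term in (1.1) can be removed altogether. It matters only when the optimal loss per rare word is itself doubly logarithmic or smaller. The polynomial for common variables has a very large degree when $\varepsilon$ or $\delta$ is small, and we make no claim about its practical speed.

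## APPENDIX A. PROOFS IN SECTION 3

### A.1 Two lemmas

Put $\kappa=1+r/\delta$.

**Lemma A.1.** *For every soft label $y$ and every anchor $z$, we have $d(z,y)\le\kappa\,d(y,z)$.*

*Proof.* We have $d(z,y)\le H(Y\mid z)=H(z\mid Y)+H(Y)-H(z)$. Let $g(Y)$ be a most probable value of $z$ given $Y$, and let $e=\Pr(g(Y)\ne z)$. Then $e\le H(z\mid Y)=d(y,z)$.

If $g$ omits a value, then $e\ge\delta$ and $H(Y)-H(z)\le\log r\le er/\delta$. Otherwise $g$ is a bijection. Writing $P_z$ for the law of $z$, we then have

$$
H(Y)\le-E\log P_z(g(Y))\le H(z)+e\log(1/\delta).
$$

In both cases $H(Y)-H(z)\le er/\delta$. □

A *branch* is a subtree that hangs from a top node by one edge. Its leaves, called *terminals*, carry observed variables or anchors. Let $F_j(y)$ be the least cost of branch $j$, including its top edge, when the top has label $y$.

By Lemma 2.1(b), $F_j(y)$ is also the least conditional loss of the terminals. It is attained by interior labels that are functions of $y$ and the terminals. Fix an anchor $z^j$ of one terminal. The triangle inequality gives $d(y,z^j)\le F_j(y)$.

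**Lemma A.2.** *Let any number of branches, each with at most $B$ terminals, share a top node. For every $y$ and $\eta\in(0,1/3]$, there is a label $y'$ with*

$$
\sum_jF_j(y')\le(1+\eta)^2\sum_jF_j(y)
$$

*that depends on a number of leaves bounded in terms of $\eta,B,A,r,\delta$.*

*Proof.* Write $F_j=F_j(y)$. If some $F_j=0$, then $z^j$ is a surjective, hence bijective, function of $Y$. In that case take $y'=y$.

Otherwise, take an optimal conditional model for branch $j$. Mix each terminal matrix with the uniform distribution, using the weight $\sigma_j=\min\{\eta F_j/(2B),1/2\}$. The resulting model $Q_j$ has loss at most $F_j+2B\sigma_j\le(1+\eta)F_j$. Let $\alpha_j^a(s)$ be its loss on record $s$ when the top is in state $a$. Then

$$
0\le\alpha_j^a(s)\le w_j:=B\log(A/\sigma_j).
$$

We claim that for some $\chi=\chi(\eta,B,A,\delta)>0$,

$$
\alpha_j^a(s)+\alpha_j^b(s)\ge\chi w_j\qquad\text{whenever }a\ne b.\tag{A.1}
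$$

Let $\xi=z^j(s)$, and let $u$ be the smaller of $Q_j(z^j=\xi\mid a)$ and $Q_j(z^j=\xi\mid b)$. The left side of (A.1) is at least $\log(1/u)$. The mixing gives $u\le1-\sigma_j/A$.

Each of the other $r-2$ states gives probability above $1/2$ to at most one value of $z^j$. Hence some value $\xi'\ne\xi$ has probability at most $1-u/2$ under every state. The records with $z^j=\xi'$ have mass at least $\delta$, and each has loss at least $u/2$. So $\delta u/2\le2F_j$.

The left side of (A.1), divided by $w_j$, is therefore at least

$$
\max\{\sigma_j/A,\ \log(\delta/(4F_j))\}\big/w_j .
$$

This is a positive continuous function of $F_j>0$. It tends to $1/B$ at zero and is constant for large $F_j$. This proves (A.1).

Draw $m$ branches independently, with probabilities proportional to $w_j$. Label each record by a state $a$ that minimizes the sample mean $\hat\alpha^a$ of $\alpha_j^a/w_j$. This label depends on at most $mB$ leaves.

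Fix a record, and put $\alpha^a=E\hat\alpha^a=\sum_j\alpha_j^a/\sum_jw_j\in[0,1]$. Let $a$ minimize $\alpha^a$, and let $b\ne a$. We bound $(\alpha^b-\alpha^a)\Pr(b\text{ is chosen})$ in two cases.

- Suppose $\alpha^a\le\chi/4$. By (A.1), choosing $b$ forces $\hat\alpha^a\ge\chi/2$. Since $\operatorname{Var}\hat\alpha^a\le\alpha^a/m$, Chebyshev's inequality gives the bound $16\alpha^a/(\chi^2m)$.
- Suppose $\alpha^a>\chi/4$. When $b$ is chosen, $\alpha^b-\alpha^a$ is at most the deviation of $\hat\alpha^a-\hat\alpha^b$ from its mean. This gives the bound $1/\sqrt m\le4\alpha^a/(\chi\sqrt m)$.

For a sufficiently large constant $m$, both bounds are at most $\eta\alpha^a/r$. Sum over $b$ and average over records. Some sample then has loss at most

$$
(1+\eta)\,E\min_a\sum_j\alpha_j^a(S)\le(1+\eta)^2\sum_jF_j.\qquad\square
$$

### A.2 Proof of Theorem 3.1

Start from optimal soft labels $y_v$. Give a constant label to every latent node with no leaf below it, and remove these nodes. A node with one remaining child can take its parent's label without raising the cost, and can then be suppressed. We may thus assume that every latent node $v$ has $b_v\ge2$ children.

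Let $e_j$ be the cost of the edge into $j$. Put $a_i=0$ at leaves, and define

$$
a_v=\frac1{b_v}\sum_{j\text{ child of }v}(e_j+a_j).
$$

Summation gives $\sum_vb_va_v\le L^*+\sum_va_v$. Since $b_v\ge2$,

$$
\sum_vb_va_v\le2L^*.\tag{A.2}
$$

Some path from $v$ down to a leaf has cost at most $a_v$. The anchor $z_v$ of that leaf satisfies $d(y_v,z_v)\le a_v$. By Lemma A.1, $d(z_v,y_v)\le\kappa a_v$.

Fix an integer $t\ge2$. *Pin* the latent nodes in one residue class of depths modulo $t$, replacing $y_v$ by $z_v$. Each replacement costs at most $a_v+\kappa b_va_v\le2\kappa b_va_v$. By (A.2), some class costs at most $4\kappa L^*/t$ in total.

Call an unpinned node with $b_v>t$ a *hub*. Split each hub into an upper copy labeled $z_v$, which keeps the parent edge, and a lower copy labeled $y_v$, which keeps the child edges. This costs at most $\sum_{\text{hubs}}a_v\le2L^*/t$. Split the pinned nodes likewise, labeling both copies $z_v$.

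We obtain branches with at most $B=t^t$ terminals each. Their tops are the lower copies and the constant parent of the root. Their total cost is

$$
L'\le\big(1+(4\kappa+2)/t\big)L^* .
$$

Apply Lemma A.2 at the lower copy of each hub $v$, obtaining $y_v'$. Then optimize the interior of every branch. Each label now depends on boundedly many leaves, and the cost is at most $(1+\eta)^2L'$.

Finally, rejoin the copies, giving each hub the label $y_v'$. This adds at most $d(z_v,y_v')$ at the hub. For any branch $j$ below it,

$$
d(z_v,y_v')\le d(z_v,y_v)+d(y_v,z^j)+d(z^j,y_v')\le\kappa a_v+F_j(y_v)+\kappa F_j(y_v').
$$

Average over its $b_v>t$ branches and use $(1+\eta)^2\le2$. The addition is at most $\kappa a_v+(3\kappa/t)\sum_jF_j(y_v)$. Hence the final cost is at most

$$
\big((1+\eta)^2+3\kappa/t\big)L'+2\kappa L^*/t .
$$

For small $\eta$ and large $t$, this is at most $(1+\varepsilon)L^*$. □

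## APPENDIX B. PROOFS IN SECTION 4

### B.1 Proof of Theorem 4.1

Give state $1$ at the root the probability $\pi=\mu/\lambda(W)^4$. Then $\pi\le\min\{1/2,\omega(W)/8\}$. Define the other probabilities by the following table, in which $a\ne0$.

| Parent | Event at the child | Parent in state 0 | Parent in state 1 |
|---|---|---|---|
| $o$ | $Y_j=1$ | $M_j$ | $M_j/\max\{\mu,M_j\}$ |
| $o$ | $X_i=a$ | $P_i(a)$ | $P_i(a)/\max\{\mu,M_i\}$ |
| $v\ne o$ | $Y_j=1$ | $0$ | $M_j/M_v$ |
| $v\ne o$ | $X_i=a$ | $0$ | $P_i(a)/M_v$ |

By (4.1) and the monotonicity of $M$, this defines a model $Q$. Each leaf is nonzero with probability at most $1/2$ in either state of its parent.

Fix a record $x$ with $k$ active leaves, and condition on $Y_o=y$. Let $\mathcal E$ be the event that all active latent nodes other than $o$ are in state $1$ and all active leaves take their recorded values. Multiplying the entries of the table gives

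$$
Q(\mathcal E\mid y)=\prod_{i\text{ active}}P_i(x_i)\cdot\exp\Big(\sum_{v\ne o}(k_v-1)_+\ell_v+y\Lambda\Big),
$$

where $\Lambda$ is the sum of $\ell_j^\mu$ over the active children of $o$.

Let $\nu$ be the expected number of nonzero inactive leaves, given $\mathcal E$ and $y$. Use $1-u\ge e^{-2u}$ for $0\le u\le1/2$, and apply Jensen's inequality over the remaining latent states. It follows that all inactive leaves are $0$ with conditional probability at least $e^{-2\nu}$.

Inactive leaves with no active ancestor other than $o$ contribute at most $W(C)$ to $\nu$ if $y=0$, and at most $W/\mu$ if $y=1$. Any other inactive leaf $i$ contributes $p_i/M_v$, where $v$ is its lowest active ancestor.

To sum the latter contributions, follow the path from an active leaf toward $o$, and let $v^-$ be the child of $v$ on this path. The contributions attached to the path total at most

$$
\sum_v\frac{W_v-W_{v^-}}{M(W_v)}\le\int_0^1\frac{dw}{M(w)}=4 .
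$$

The $k$ paths cover all active nodes, so these contributions total at most $4k$.

Keeping the better value of $y$, we obtain

$$
\log\frac{Q(x)}{\prod_iP_i(x_i)}\ge\sum_{v\ne o}(k_v-1)_+\ell_v-8k+\max\{\log(1-\pi)-2W(C),\ \Lambda-\beta_\mu\}.
$$

The maximum is at least $(\Lambda-\beta_\mu)_+-2W(C)-\omega(W)$. Since $Ek=W(C)$, averaging over records proves the theorem. □

### B.2 Proof of Theorem 4.2

Name the states so that $m_v=\Pr(Y_v=1)\le1/2$. We first note that, for $m\le1/2$ and $0<w\le1$,

$$
h(m)>\omega(w)\quad\Longrightarrow\quad m\ge\frac{w}{8\lambda(w)^3}=\frac{M(w)}{\lambda(w)^5}.\tag{B.1}
$$

Indeed, $m_1=w/(8\lambda(w)^3)$ satisfies $h(m_1)\le m_1\lambda(m_1)\le4m_1\lambda(w)<\omega(w)$. The hypothesis of the theorem therefore gives

$$
\log(1/m_v)\le\ell_v+5\log\lambda(W_v)\qquad(v\ne o).\tag{B.2}
$$

*A bound in terms of active nodes.* Let $Q$ be the model associated with $Y$ in Lemma 2.1. It has the same single-node marginals as $(X,Y)$. Part (b) of that lemma gives

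$$
\gamma(Y)\le E\log\frac{Q(X\mid Y_o)}{\prod_iP_i(X_i)}-I(Y_o;S).
$$

Marginalizing the inactive leaves increases the numerator. Removing them from the denominator changes the expectation by $\sum_i(1-p_i)\log\frac1{1-p_i}\le W(C)$.

Fix a record. Let $\mathcal E_v$ be the event that the active leaves at or below $v$ take their recorded values. Given $Y_v$, the events $\mathcal E_j$ of the active children are independent, and

$$
Q(\mathcal E_j\mid Y_v=y)\le Q(\mathcal E_j)/Q(Y_v=y).
$$

For an active $v\ne o$, apply this to all children but one and average over $Y_v$. This gives $Q(\mathcal E_v)\le m_v^{-(k_v-1)}\prod_jQ(\mathcal E_j)$. At $o$, apply it to all active children.

Write $y(s)=\Pr(Y_o=1\mid S=s)$ and

$$
c(s)=y(s)\log\frac1{m_o}+(1-y(s))\log\frac1{1-m_o}.
$$

The record contributes $c(s)-h(y(s))\ge0$ to $I(Y_o;S)$. Its net contribution at the root is thus $k_oc(s)-c(s)+h(y(s))$. This is nonpositive if $k_o=0$. Otherwise it is at most $(k_o-1)y(s)\log(1/m_o)+k_o\log2$.

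Since $Ek_o\le W(C)$, we conclude that

$$
\gamma(Y)\le E\sum_{v\ne o}(k_v-1)_+\log\frac1{m_v}+E[y(S)(k_o-1)_+]\log\frac1{m_o}+2W(C).\tag{B.3}
$$

The root term is zero if $m_o=0$.

*Charging errors to leaves.* At each active $v\ne o$, continue the upward path from one active child and end the paths from the others. This assigns a distinct active leaf to each of the $k_v-1$ ended paths and to each active child of $o$. Since $\lambda$ is nonincreasing,

$$
E\Big[\sum_{v\ne o}(k_v-1)_+\log\lambda(W_v)+\sum_{\substack{j\text{ an active}\\\text{child of }o}}\log\lambda(W_j)\Big]\le\Delta:=\sum_{i\text{ rare leaf of }C}p_i\log\lambda(p_i).\tag{B.4}
$$

By (B.2), the first term of (B.3) exceeds the first term of (4.2) by at most $5\Delta$.

*The root term.* Call a child $j$ of $o$ *good* if $h(m_o)>\omega(W_j)$. Every latent child in $C$ is good, by hypothesis. Any other child is a leaf $i$, and it adds at most $m_o\log(1/m_o)\le h(m_o)\le p_i$ to the root term. At an expense of $W(C)$, we may therefore replace $k_o$ by the number $k'$ of good active children.

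If there is no good child, we are done. Otherwise put

$$
m=\min\{m_o,\ \min\{W,1\}/8\},
$$

and choose a power of two $\mu$ with $\mu\le\lambda(W)^2m<2\mu$. A good child has $W_j\ge1/N$, so (B.1) shows that $\mu\in\mathcal M$. Also $\mu\ge m$.

For each good child, (B.1) and the definition of $M$ give $\max\{\mu,M_j\}\le\lambda(W_j)^5m$. Hence

$$
\log\frac1m\le\ell_j^\mu+5\log\lambda(W_j),\qquad\beta_\mu\le\log\frac1m+4\log\lambda(W)+\frac{2W}\mu .
$$

Let $\Lambda$ be as in Appendix B.1. For a record with $k'\ge1$, it follows that

$$
(k'-1)\log\frac1{m_o}\le(k'-1)\log\frac1m\le(\Lambda-\beta_\mu)_++9\sum_{\substack{j\text{ an active}\\\text{child of }o}}\log\lambda(W_j)+\frac{2W}\mu .
$$

Multiply by $y(s)\le1$ and average over these records. The middle term contributes at most $9\Delta$ by (B.4). Since

$$
E[y(S)\mathbf 1\{k'\ge1\}]\le\min\{m_o,W,1\}\le8m,
$$

the last term contributes at most $16mW/\mu\le32\,\omega(W)$. As $W(C)\le\Delta$, comparison with (4.2) proves the theorem. □

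## APPENDIX C. PROOFS IN SECTION 5

### C.1 Separating common and rare variables

For a region $Z$, let $G^{\mathrm c}(Z)$ be the largest gain using its coarsened common leaves and labels from $\mathcal L$. Let $G^{\mathrm r}(Z)$ be the largest gain using its rare leaves and arbitrary labels.

**Lemma C.1.** *Let a region $K_0$, with all its leaves, have optimal loss $L$ and optimal gain $G$. It can be partitioned into regions of two types, common and rare, such that*

$$
\sum_{Z\text{ common}}G^{\mathrm c}(Z)+\sum_{Z\text{ rare}}G^{\mathrm r}(Z)\ge G-O(\varepsilon)L-O\big(W(K_0)\log(1/m_0)\big).
$$

*Proof.* Take an optimal labeling $Y$, with associated model $Q$. Call a node *balanced* if both states have probability at least $m_0$.

A common leaf with an unbalanced parent has $I(X_i;Y_{pa(i)})\le\varepsilon\delta$. By (2.1), it has $H(X_i\mid Y_{pa(i)})\ge\delta/2$. Ignoring all such leaves lowers the gain by at most $2\varepsilon L$.

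Next consider a common leaf with a balanced parent, and let $u$ be the mass of its values of frequency less than $\tau$. Coarsening lowers the gain by at most $u\log2$. Each such value has conditional probability at most $\tau/m_0$, so $H(X_i\mid Y_{pa(i)})\ge u/\varepsilon$. Coarsening all these leaves therefore costs at most $\varepsilon L$.

In each connected component of balanced nodes that has common leaves, let the *core* be the smallest region containing their parents. Suppose that there are $q$ cores. If $q=0$, declare $K_0$ rare, and we are done.

Otherwise, the path between any two cores contains an unbalanced node. We can thus delete $q-1$ edges incident to unbalanced nodes and obtain $q$ components with one core each. By (2.2), their total cost, with all the original leaves, is at most $L+q\varepsilon\delta$.

Each component has cost at least $\delta$, by Lemma 2.1 and (2.1). So $q\delta\le L+q\varepsilon\delta$, which gives $q\delta\le2L$. The deletions therefore cost at most $2\varepsilon L$, and the components have total cost at most $2L$.

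Root each component in its core. Let $B$ be a rare leaf, or a latent subtree outside the core, that hangs from a core node $u$. All common leaves of $B$ have been ignored. Let $X_B$ denote its rare leaves, and let $w$ be their weight. By Lemma 2.1(b), its contribution to the gain is at most

$$
E\log\frac{Q(X_B)}{\prod_iP_i(X_i)}+E\log\frac{Q(X_B\mid Y_u)}{Q(X_B)}.
$$

The first term is zero for a single leaf. For a latent subtree it is at most $G^{\mathrm r}(B)$.

The ratio in the second term is at most $1/m_0$, because $u$ is balanced. If $w\le1/2$ and $X_B=0$, the ratio is also at most $1/(1-w)$, because $Q$ has the empirical leaf marginals. Since $\Pr(X_B\ne0)\le w$, the second term is at most $w\log(1/m_0)+2w$ for $w\le1/2$. For $w>1/2$ it is at most $2w\log(1/m_0)$. The sets $B$ are disjoint, so these errors total $O(W(K_0)\log(1/m_0))$.

Declare the hanging latent subtrees rare and the cores common. With their coarsened leaves, the cores have total cost at most $2L$. By Theorem 3.1, restricting their labels to $\mathcal L$ costs at most $2\varepsilon L$ more. □

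### C.2 Proof of Theorem 5.1

The running time follows from Section 3.2, Theorem 4.3 and the number of admissible regions.

Fix an initial region $K_0$ and the partition from Lemma C.1. Consider an admissible region $K$ that contains each common part entirely or not at all. Define

$$
U(K)=\sum_{Z\subseteq K,\ Z\text{ common}}G^{\mathrm c}(Z)+\sum_{Z\text{ rare}}G^{\mathrm r}(Z\cap K),\qquad\operatorname{Err}(K)=U(K)-\operatorname{Val}(K).
$$

Each intersection is connected or empty, and we put $G^{\mathrm r}(\emptyset)=0$. Let $o$ be the root of $K$. We find a region $C\ni o$ such that

$$
\operatorname{Err}(K)\le\sum_{v\in\partial C}\big[\operatorname{Err}(K_v)+\omega(W(K_v))\big]+O\Big(\sum_{i\text{ rare leaf of }C}p_i\log\lambda(p_i)+\omega(W(K))\Big),\tag{C.1}
$$

and such that no $K_v$ with $v\in\partial C$ splits a common part.

If $o$ lies in a common part, take $C$ to be that part. Step $1^0$ gives $\operatorname{Val}(K)\ge G^{\mathrm c}(C)+\sum_{v\in\partial C}\operatorname{Val}(K_v)$, and (C.1) follows.

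If $o$ lies in a rare part and $W(K)=0$, all rare terms of $U(K)$ vanish. Take $C=\{o\}$ with a constant label in step $1^0$.

In the remaining case, $o$ lies in a rare part $Z$ and $W(K)>0$. Take a labeling $Y$ that attains $G^{\mathrm r}(Z\cap K)$. It can be chosen constant on subtrees of weight zero. Delete every edge of $Z\cap K$ with $I(Y_{pa(v)};Y_v)\le\omega(W_v)$, and let $C$ be the component of $o$.

Then $C$ is a piece, and the restriction $Y_C$ satisfies the hypothesis of Theorem 4.2. Applying (2.2) only to the edges leaving $C$ gives

$$
G^{\mathrm r}(Z\cap K)\le\gamma(Y_C)+\sum_{v\in\partial C}\big[G^{\mathrm r}(Z\cap K_v)+\omega(W(K_v))\big].
$$

Step $2^0$ gives $\operatorname{Val}(K)\ge\max_\mu\Phi_\mu(C)+\sum_{v\in\partial C}\operatorname{Val}(K_v)$. Theorem 4.2 now yields (C.1).

Apply (C.1) recursively from $K_0$. The regions $C$ that occur are disjoint, so each term $p_i\log\lambda(p_i)$ is counted once. The regions $K$ that occur and contain a given rare leaf form a chain. After the first, their weights are below $1$ and halve at least once in every two steps. Hence

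$$
\sum_K\omega(W(K))=\sum_ip_i\sum_{K\ni i}\frac1{\lambda(W(K))^2}\le W(K_0)\Big(\frac14+2\sum_{t\ge0}\frac1{(2+t\log2)^2}\Big)=O(W(K_0)).
$$

Consequently,

$$
\operatorname{Err}(K_0)\le O\Big(\sum_{i\text{ rare leaf of }K_0}p_i\log\lambda(p_i)\Big).\tag{C.2}
$$

By (2.2), the optimal losses of the initial regions sum to at most $L^*+\sum_{i\text{ rare}}p_i$. Sum Lemma C.1 and (C.2) over these regions. Since $\log(1/m_0)=O(\log(1/(\varepsilon\delta)))$ and $\log\lambda(p_i)=O(\log\log(1/p_i))$, we obtain the first bound of the theorem.

If all leaves are rare, declare each initial region rare and omit Lemma C.1. Then (C.2) gives the second bound. □
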